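# Trajectory fitting for rough processes with small noise: sharp rates and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the trajectory fitting estimator (TFE) of a drift parameter in a rough stochastic Volterra equation with noise of size $\varepsilon\to0$, under the identifiability condition of order $\rho$ of Gloter and Yoshida. For the fractional kernel of roughness $\alpha\in(0,1/2)$ and drifts with $m$ bounded space derivatives, we find the exact worst-case rate of the TFE. It has a phase transition at $\alpha=(m-1)/(2m)$. For Lipschitz drifts the worst-case error is $\varepsilon^{4/((3+2\alpha)\rho)}$. If $\rho>2$ and the drift is also Hölder in the parameter, the best error that an estimator can guarantee is $(\varepsilon\sqrt{\log(1/\varepsilon)})^{2/\rho}$, so the TFE loses a power of $\varepsilon$. When the path is recorded with an $L^2$ error at most $\delta$, the TFE is rate optimal on this class exactly when $\varepsilon=O(\delta)$.

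## 1 Introduction

Stochastic Volterra equations describe random systems with memory. When the kernel is singular, their paths are less regular than Brownian ones, which explains their use in volatility modelling [1, 8]. We are concerned with the small noise model

$$X^\varepsilon_t=x_0+\int_0^tK(t-s)b(X^\varepsilon_s,\theta^\star)\,ds+\varepsilon\int_0^tK(t-s)a(X^\varepsilon_s)\,dB_s.\tag{1}$$

The main example is the fractional kernel $K_0(t)=t^{\alpha-1/2}/\Gamma(\alpha+1/2)$, with $0<\alpha<1/2$.

Minimum distance estimation under small noise is treated in the book of Kutoyants [14]. For rough kernels, Gloter and Yoshida [9] study the TFE, which minimises the $L^2$ distance between the observed path and the noiseless solution $X^0(\theta)$. In regular models they prove asymptotic normality with an error of order $\varepsilon$, and in [10] they construct an efficient estimator.

They also obtain a bound that does not require a regular model. Put $g_\theta(t)=b(X^0_t(\theta),\theta)$, and suppose that $\|g_\theta-g_{\theta^\star}\|_{L^2}^2\ge c|\theta-\theta^\star|^\rho$. By [9, Lemma 2.1], the limiting contrast grows at least like $|\theta-\theta^\star|^{\rho'}$ with $\rho'=\rho(1+\alpha)/\alpha$. For a $C^1$ drift, this bounds the error by $\varepsilon^{\alpha/((1+\alpha)\rho)}$ [9, Remark 3.2], an exponent that vanishes as $\alpha\to0$. We know of no later improvement and of no lower bound under this condition.

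In this work, we determine how far these results can be improved.

- For every kernel allowed in [9], one can take $\rho'=2\rho$. No smaller exponent works for the whole class.
- For $K=K_0$ and drifts with $m$ locally bounded space derivatives, the exact worst-case error of the TFE is $\varepsilon^{2\gamma/\rho}$, where
$$\gamma=\frac{\mu}{\mu+\alpha+1/2},\qquad \mu=\min\Big(m,\ m\alpha+\frac{m+1}2\Big).$$
A logarithmic factor appears at the transition $\alpha=(m-1)/(2m)$. Below the transition, the rate is set by the singularity of $X^0$ at $t=0$. The true exponent *increases* as the process gets rougher.
- If the drift is also Hölder in $\theta$, a filtered version of the TFE has error at most $(\varepsilon\sqrt{\log(1/\varepsilon)})^{2/\rho}$. For $K=K_0$ and $\rho>2$, no estimator can guarantee less, and the logarithm is necessary.
- On the same class, with $K=K_0$ and $\rho>2$, we find the minimax rate when the path is known only up to an $L^2$ error $\delta$. The TFE attains it if and only if $\varepsilon=O(\delta)$. This case is natural for a volatility path, which must first be reconstructed from prices.

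The loss of the TFE is a worst-case phenomenon. We show that it disappears for analytic drifts.

Several classical ideas are used. The robustness of minimum distance estimators and the use of a modulus of continuity are due to Donoho and Liu [6, 7]. Yang and Wu [19] show, for i.i.d. data, that a minimum distance estimator is rate optimal when a contact order and an inverse order coincide. Our results measure the gap between the two analogous orders for the trajectory. Conditional stability of Abel's equation is treated in [11], and the initial singularity of fractional equations and its effect on uniform meshes in [4, 16]. The filtered estimator combines the resolvent inversion of [1, 10] with gradient matching [3]. The logarithmic lower bound applies the mixture method [13] to a frequency-modulated signal, as studied in [12]. Lower bounds for nonparametric ordinary differential equations are given in [17].

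Section 2 contains the assumptions and the identifiability estimate. Section 3 gives the exact rate of the TFE, and Section 4 the optimal rate among all estimators. Section 5 tabulates the exponents. Two deterministic results are proved in the Appendix.

## 2 Model and assumptions

We use the setting of [9]. The process $X^\varepsilon$ takes values in $\mathbb R^d$, $B$ is an $r$-dimensional Brownian motion, $\Theta\subset\mathbb R^{d_\Theta}$ is compact, and $0<\varepsilon\le1$. After a linear time change, the horizon is $1$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2([0,1])$, and $\star$ for convolution on $[0,\infty)$. The positive constants $c,C$ may depend on the model, and $\asymp$ denotes two-sided bounds with such constants.

Put $\beta=\alpha+1/2$ and $L_0(t)=t^{-\beta}/\Gamma(1-\beta)$, so that $L_0\star K_0=1$. Throughout, $K$ is $C^1$ on $(0,1]$, with $|K|\le CK_0$ and $|K'|\le C|K_0'|$. We define

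$$X^0(\theta)=x_0+K\star g_\theta,\qquad g_\theta=b(X^0(\theta),\theta),\qquad Q_0(\theta)=\|X^0(\theta)-X^0(\theta^\star)\|^2.$$

The first four assumptions below keep their labels from [9].

**A1.** The functions $a,b$ are continuous, and Lipschitz in $x$ uniformly in $\theta$.

**A2′[$\rho$].** For all $\theta\in\Theta$, $\|g_\theta-g_{\theta^\star}\|^2\ge c|\theta-\theta^\star|^\rho$. We call this condition *uniform* if it holds for all $\theta^\star\in\Theta$ with the same $c$.

**A2″[$\rho'$].** For all $\theta\in\Theta$, $Q_0(\theta)\ge c|\theta-\theta^\star|^{\rho'}$.

**A3.** There exists $L\in L^1([0,1])$ with $L\star K=1$.

**S[$m$].** For the integer $m\ge1$, the weak $x$-derivatives of $b$ of order at most $m$ are bounded on bounded subsets of $\mathbb R^d\times\Theta$.

**H.** There is $\nu\in(0,1]$ such that $b$ is $\nu$-Hölder in $\theta$, locally uniformly in $x$.

Note that A1 implies S[1]. As in [9], $b\in\mathcal C^1_P$ means that $b$ is $C^1$ in $(x,\theta)$ with derivatives of polynomial growth. Similarly, $b\in\mathcal C^{m,0}_P$ means that its $x$-derivatives up to order $m$ are jointly continuous with polynomial growth.

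Under A1, $X^0(\theta)$ and $g_\theta$ are uniformly bounded, and they are continuous in $\theta$ by Gronwall's lemma. By [9, (5) and Lemma 3.4] and Kolmogorov's criterion, for every $p\ge1$,

$$\mathbb E\|X^\varepsilon-X^0(\theta^\star)\|^p\le C_p\varepsilon^p,\qquad \mathbb E\sup_t|X^\varepsilon_t|^p\le C_p.\tag{2}$$

These constants depend only on Lipschitz and growth bounds, so they are uniform in $\theta^\star$.

We treat two cases together. Let $\alpha_m=(m-1)/(2m)$.

- **Case (G).** A1 and A3 hold. We set $m=\mu=\lambda=1$ and $\iota=0$.
- **Case (F).** $K=K_0$, and A1 and S[$m$] hold. We set $\mu=\min(m,m\beta+1/2)$ and $\lambda=\beta$. We set $\iota=1$ if $\alpha=\alpha_m$, and $\iota=0$ otherwise.

With $\ell(x)=\log(e+1/x)$, define

$$\gamma=\frac\mu{\mu+\lambda},\qquad \omega(x)=x^\gamma\ell(x)^{\iota(1-\gamma)/2},\qquad\omega(0)=0.$$

Since $1/2\le\gamma<1$, we have $1/4\le x\omega'(x)/\omega(x)\le1$. In particular, $\omega$ is increasing and $\omega(yx)\le y\,\omega(x)$ for $y\ge1$.

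**Theorem 2.1.** *In cases (G) and (F), for all $\theta,\theta'\in\Theta$,*

$$\|g_\theta-g_{\theta'}\|\le C\,\omega\big(\|X^0(\theta)-X^0(\theta')\|\big).$$

*Hence A2′[$\rho$] implies A2″[$\rho/\gamma$] if $\iota=0$, and A2″[$\rho'$] for every $\rho'>\rho/\gamma$ if $\iota=1$.*

This gives $\rho'=2\rho$ in case (G), and $\rho'=(\alpha+3/2)\rho$ in case (F) with $m=1$.

For the proof, set

$$e_n=n^{-\mu}(1+\log n)^{\iota/2},\qquad w_n=n^{-\lambda}e_n.$$

Then $e_n\le C/n$, $w_{n+1}\asymp w_n$ and $\omega(w_n)\asymp e_n$. For $x\in(0,1]$, let $n(x)$ be the least $n\ge1$ with $w_n\le x$, and put $n(0)=\infty$. It follows that

$$n^\lambda x\le Ce_n\quad\text{for } n\le n(x),\qquad e_{n(x)}\le C\omega(x)\quad\text{for }x>0.\tag{3}$$

In case (F), the phase transition comes from the sum

$$\frac1n\sum_{j=1}^n\big(n^{-\beta}j^{\beta-1}\big)^{2m}=n^{-1-2m\beta}\sum_{j=1}^nj^{-m(1-2\alpha)}\asymp e_n^2.\tag{4}$$

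We also need a convolution estimate. Let $k\in\{K_0,L_0\}$, $h>0$, and let $\varphi$ be a $C^1$ function on $\mathbb R$ supported in $[0,1]$. Integration by parts on $[h,\infty)$ and Minkowski's inequality give

$$\Big\|\int_0^\infty k(s)\varphi'(\cdot\pm s)\,ds\Big\|\le\|\varphi'\|\int_0^hk(s)\,ds+2k(h)\|\varphi\|.\tag{5}$$

Fix a smooth function $0\le\chi\le1$, supported in $[1/4,3/4]$ and equal to $1$ on $[1/3,2/3]$. On the cell $I_j=[(j-1)/n,j/n]$, put $\chi_n(t)=\chi(nt-j+1)$. Let $P_n$ be the space of $\mathbb R^d$-valued functions that are, on each cell, polynomials of degree less than $m$ in the variable $t^\beta$. Let $V_n=\{\chi_np:p\in P_n\}$, and let $\Pi_n$ be the orthogonal projection on $V_n$. Define $D_n:L^2\to V_n$ by

$$\langle D_ny,\varphi\rangle=-\langle L\star y,\varphi'\rangle,\qquad\varphi\in V_n.$$

**Lemma 2.2.** *In cases (G) and (F), the following hold uniformly in $n$.*

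1. *For $\varphi\in V_n$, $\|\varphi'\|\le Cn\|\varphi\|$.*
2. *For $f=g_\theta-g_{\theta'}$, $\|f\|\le C(\|\Pi_nf\|+e_n)$.*
3. *For $f,y\in L^2$, $D_n(K\star f)=\Pi_nf$ and $\|D_ny\|\le Cn^\lambda\|y\|$.*

*Proof.* Let $p\in P_n$ and $\varphi=\chi_np$. On $I_j$, use the variable $y=nt-j+1\in[0,1]$ and write $p=p_j(u_j(y))$. Here $p_j$ is a polynomial of degree less than $m$, and

$$u_j(y)=\frac{(j-1+y)^\beta-(j-1)^\beta}{j^\beta-(j-1)^\beta}\in[0,1].$$

The denominator lies in $[\beta j^{\beta-1},j^{\beta-1}]$. Hence $1/2\le u_j'\le2$ on $[1/4,3/4]$, and $u_j([1/3,2/3])$ is an interval of length at least $1/6$. By equivalence of norms on polynomials, uniformly in $j$,

$$\sup_{[0,1]}\,(|p_j|+|p_j'|)^2\le C\int_{1/3}^{2/3}|p_j(u_j(y))|^2dy.$$

Summing over the cells gives $\|p\|^2\le C\langle p,\varphi\rangle$ and $\|\varphi'\|\le Cn\|p\|$. The first bound implies $\|p\|\le C\|\varphi\|$, which proves point 1.

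For point 2, we first find $p\in P_n$ with $\|f-p\|\le Ce_n$. In case (G), $\|f'\|\le C$ by Lemma 6.1, and we take cell averages and use Poincaré's inequality. In case (F), Lemma 6.1 shows that $f$ has $m$ bounded derivatives as a function of $t^\beta$. In this variable, $I_j$ has length at most $n^{-\beta}j^{\beta-1}$, so Taylor's formula and (4) give the claim. With $\varphi=\chi_np$, we then have

$$c\|p\|^2\le\langle p,\varphi\rangle=\langle\Pi_nf,\varphi\rangle-\langle f-p,\varphi\rangle\le(\|\Pi_nf\|+Ce_n)\|p\|,$$

and point 2 follows.

Since $L\star K\star f$ is the primitive of $f$, integration by parts gives $D_n(K\star f)=\Pi_nf$. In case (G), the bound on $D_n$ follows from Young's inequality and point 1. In case (F), we write

$$\langle L_0\star y,\varphi'\rangle=\Big\langle y,\int_0^\infty L_0(s)\varphi'(\cdot+s)\,ds\Big\rangle.$$

By (5) with $h=1/n$ and point 1, this is at most $Cn^\beta\|y\|\|\varphi\|$ in absolute value. ∎

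*Proof of Theorem 2.1.* Let $f=g_\theta-g_{\theta'}$ and $x=\|K\star f\|=\|X^0(\theta)-X^0(\theta')\|$. Lemma 2.2 gives $\|f\|\le C(n^\lambda x+e_n)$ for all $n$. If $0<x\le1$, take $n=n(x)$ and use (3). If $x=0$, let $n\to\infty$. If $x>1$, use the boundedness of $f$. ∎

## 3 Rate of the trajectory fitting estimator

We allow a recording error. The observation is

$$U=X^\varepsilon+\mathcal E,\qquad\|\mathcal E\|\le\delta,$$

where $\delta\in[0,1]$ and $\mathcal E$ is an arbitrary random element of $L^2$. The setting of [9] is $\delta=0$. The TFE $\hat\theta_\varepsilon$ is a measurable minimiser over $\Theta$ of $Q_\varepsilon(\theta)=\|U-X^0(\theta)\|^2$.

**Proposition 3.1.** *In cases (G) and (F), under A2′[$\rho$], for every $p\ge1$,*

$$\mathbb E|\hat\theta_\varepsilon-\theta^\star|^p\le C_p\,\omega(\varepsilon+\delta)^{2p/\rho}.$$

*The constant is uniform in $\theta^\star$ if A2′[$\rho$] is uniform.*

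*Proof.* By minimality and the triangle inequality,

$$Q_0(\hat\theta_\varepsilon)^{1/2}\le2\|U-X^0(\theta^\star)\|\le2(\varepsilon+\delta)Y,\qquad Y=1+\varepsilon^{-1}\|X^\varepsilon-X^0(\theta^\star)\|.\tag{6}$$

Theorem 2.1 gives $|\hat\theta_\varepsilon-\theta^\star|^{\rho/2}\le CY\omega(\varepsilon+\delta)$. By (2), $Y$ has bounded moments of all orders. ∎

The next theorem shows that both Theorem 2.1 and Proposition 3.1 are sharp. Put $\rho_0=2$ if $\alpha>\alpha_m$, and $\rho_0=2+1/(m\beta)$ otherwise. In both cases $\rho_0<3$.

**Theorem 3.2.** *Let $K=K_0$, $m\ge1$ and $\rho>0$, and take $\gamma,\omega$ as in case (F). There are two scalar models $\mathcal M_0,\mathcal M_1$, with $a=1$, $x_0=0$ and $\Theta=[-\theta_0,\theta_0]$, that satisfy A1, S[$m$], H, and A2′[$\rho$] at $\theta^\star=0$. For $\rho\ge2$, A2′[$\rho$] is uniform. When $\theta^\star=0$ and $\delta=0$, they have the following properties.*

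1. *In $\mathcal M_0$, $|\theta|^{\rho/2}\asymp\omega(Q_0(\theta)^{1/2})$, and almost surely*
$$0<\liminf_{\varepsilon\to0}\frac{|\hat\theta_\varepsilon|}{\omega(\varepsilon)^{2/\rho}}\le\limsup_{\varepsilon\to0}\frac{|\hat\theta_\varepsilon|}{\omega(\varepsilon)^{2/\rho}}<\infty.$$
*If $\rho=2$ and $\alpha>\alpha_m$, the drift is Lipschitz in $(x,\theta)$.*
2. *In $\mathcal M_1$, $\log Q_0(\theta)/\log|\theta|\to\rho/\gamma$ as $\theta\to0$, and almost surely $\log|\hat\theta_\varepsilon|/\log\varepsilon\to2\gamma/\rho$. If $\rho>\rho_0$, then $b\in\mathcal C^1_P\cap\mathcal C^{m,0}_P$.*

The construction perturbs the drift by two terms. The first is an oscillation, which makes $\theta$ identifiable but is damped by the kernel. The second is a much smaller constant, which has the same size as the oscillation once both are convolved with $K_0$. The TFE uses this constant to fit the noise.

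*Proof.* We build $\mathcal M_q$ for $q\in\{0,1\}$.

**Step 1: oscillating functions.** By [5], there is a real $\phi\in C^m(\mathbb R)$, supported in some interval $[0,N]$ and with $\int\phi=0$, such that the functions $2^{k/2}\phi(2^k\cdot-j)$, $j,k\in\mathbb Z$, are orthonormal. For $n=2^k\ge4N$, set

$$f_n(t)=\sum_{j\in S_n}\big(n^{-\beta}j^{\beta-1}\big)^m\phi(nt-j).$$

Here $S_n=\{n/4<j\le n/2\}$ if $\alpha>\alpha_m$, and $S_n=\{1\le j\le n/2\}$ otherwise.

The $f_n$ are supported in $[1/n,1]$. They are orthogonal to each other and to constants. As in (4), $\|f_n\|\asymp e_n$.

The primitive $\Phi_n$ of $f_n$ is also supported in $[1/n,1]$. Since at most $N+1$ terms overlap, $\|\Phi_n\|\le Ce_n/n$. By (5) with $h=1/n$, the functions

$$y_n=w_n^{-1}K_0\star f_n$$

are bounded in $L^2$. Their primitives $w_n^{-1}K_0\star\Phi_n$ have norm $O(n^{\beta-1})$. Hence $y_n\to0$ weakly in $L^2$.

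Let $F_n(u)=f_n(u^{1/\beta})$ for $u\ge0$, and $F_n(u)=0$ for $u<0$. On the support of the $j$-th term we have $u\asymp(j/n)^\beta$. There, the $i$-th derivative of $u\mapsto nu^{1/\beta}-j$ is at most

$$Cj(n/j)^{i\beta}\le C\big(n^\beta j^{1-\beta}\big)^i.$$

By the chain rule, the derivatives of $F_n$ of order at most $m$ are bounded uniformly in $n$. Moreover, $|F_n|+w_n\le Cn^{-\mu'}$, where $\mu'=m$ if $\alpha>\alpha_m$ and $\mu'=m\beta$ otherwise. Note that $\rho_0=2\mu/\mu'$.

**Step 2: dependence on $\theta$.** For small $\theta\ne0$, define $z=z(\theta)$, large, by

$$|\theta|^{\rho/2}=z^{\iota/2-q}\,2^{-\mu z}.\tag{7}$$

If $\theta_0$ is small, $z$ is smooth and decreasing in $|\theta|$, with $|dz/d\theta|\asymp1/|\theta|$.

Take a smooth $\psi\ge0$, supported in $[0,3]$, with $\psi'>0$ on $(0,2]$. For a small constant $\kappa>0$, put $F(\cdot,0)=0$ and

$$F(u,\theta)=\kappa\operatorname{sgn}(\theta)\sum_k\psi(k-z)\,k^{-q}\big(F_{2^k}(u)+w_{2^k}\big).$$

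Only the indices $z<k<z+3$ contribute, and for them $k^{-q}e_{2^k}\asymp|\theta|^{\rho/2}$. Step 1 gives

$$|F|+|\theta|\,|\partial_\theta F|\le C2^{-\mu'z}\le C|\theta|^\nu,\qquad|\partial_u^iF|\le C\kappa z^{-q}\quad(0\le i\le m).\tag{8}$$

Here $\nu$ is any number in $(0,\rho/\rho_0)$. The value $\nu=1$ is also allowed if $q=0$, $\rho=2$ and $\alpha>\alpha_m$. We choose $\kappa$ so that $|F|+|\partial_uF|\le1/2$.

**Step 3: the drift.** For $u\in\mathbb R$, define

$$\xi(u,\theta)=u\int_0^1K_0(1-y)\big(1+F(uy^\beta,\theta)\big)\,dy.$$

Since $\partial_uF$ vanishes outside $[0,1]$, we have $\Gamma(\beta+1)\,\partial_u\xi\in[1/2,3/2]$. For $2\le i\le m$,

$$\partial_u^i\xi(u,\theta)=\int_0^1K_0(1-y)\,y^{(i-1)\beta}\Big[i\,\partial_u^{i-1}F(uy^\beta,\theta)+uy^\beta\,\partial_u^iF(uy^\beta,\theta)\Big]dy,$$

which is bounded for the same reason. So $\xi(\cdot,\theta)$ is a diffeomorphism of $\mathbb R$, and its inverse has uniformly bounded derivatives of orders $1,\dots,m$. Set

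$$b(x,\theta)=1+F\big(\xi^{-1}(x,\theta),\theta\big).$$

Then $\partial_\theta b=(\partial_\theta F-\partial_uF\,\partial_\theta\xi/\partial_u\xi)\circ\xi^{-1}$. On the support of $\partial_uF$, we have $|\partial_\theta\xi|\le C\sup|\partial_\theta F|$. Thus (8) gives

$$|b-1|+|\theta|\,|\partial_\theta b|\le C|\theta|^\nu,\qquad|\partial_x^ib|\le Cz^{-q}\quad(1\le i\le m).$$

This proves A1, S[$m$], H and the Lipschitz assertion. If $q=1$ and $\rho>\rho_0$, we may take $\nu>1$. Then $\partial_\theta b$ and the $\partial_x^ib$ tend to $0$ uniformly as $\theta\to0$, and $b\in\mathcal C^1_P\cap\mathcal C^{m,0}_P$.

A change of variable shows that $t\mapsto\xi(t^\beta,\theta)$ solves the noiseless equation. By uniqueness,

$$g_\theta(t)=1+F(t^\beta,\theta).$$

**Step 4: identifiability.** By symmetry, it suffices to consider $\theta>0$ and $|\theta'|\le\theta$. Choose $k$ with $k-z(\theta)\in[1,2)$, and project $g_\theta-g_{\theta'}$ on $f_{2^k}$.

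If $\theta'\le0$, the two contributions add, and $\|g_\theta-g_{\theta'}\|\ge c\theta^{\rho/2}\ge c|\theta-\theta'|^{\rho/2}$. In particular, A2′[$\rho$] holds at $0$.

If $\theta'>0$, the monotonicity of $\psi$ gives

$$\|g_\theta-g_{\theta'}\|\ge c\theta^{\rho/2}\min\big(1,z(\theta')-z(\theta)\big)\ge c\theta^{\rho/2-1}(\theta-\theta').$$

For $\rho\ge2$, this is at least $c(\theta-\theta')^{\rho/2}$, so A2′[$\rho$] is uniform.

**Step 5: the estimator.** Let $v=K_0\star1=X^0(0)$. We have

$$\Delta_\theta:=X^0(\theta)-v=\operatorname{sgn}(\theta)\,\sigma(z)\,(v+\bar y_z),\qquad\sigma(z)=\kappa\sum_k\psi(k-z)k^{-q}w_{2^k},$$

where $\bar y_z$ is a convex combination of the $y_{2^k}$ with $k>z$. Therefore $\bar y_z\to0$ weakly, and $C_1=\sup_z\|v+\bar y_z\|^2$ is finite. For $\theta_0$ small, we also have $\|v+\bar y_z\|\ge\|v\|/2$. Hence

$$Q_0(\theta)^{1/2}=\|\Delta_\theta\|\asymp\sigma(z)\asymp z^{\iota/2-q}\,2^{-(\mu+\beta)z}.\tag{9}$$

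Together with (7), this proves both assertions about $Q_0$.

Under $\theta^\star=0$, we have $X^\varepsilon=v+\varepsilon Z$ with $Z=K_0\star dB$. So

$$Q_\varepsilon(\theta)-Q_\varepsilon(0)=\|\Delta_\theta\|^2-2\varepsilon\langle Z,\Delta_\theta\rangle.\tag{10}$$

The variable $G=\langle Z,v\rangle$ is Gaussian and nondegenerate. Fix a path for which $G\ne0$. For small $\varepsilon$, by continuity of $\sigma$, there is $\theta$ with the sign of $G$ such that $\sigma(z)=\varepsilon|G|/(2C_1)$. The corresponding $z$ tends to infinity as $\varepsilon\to0$, so eventually $|\langle Z,\bar y_z\rangle|\le|G|/2$. At this $\theta$, (10) is at most

$$C_1\sigma(z)^2-\varepsilon\sigma(z)|G|=-\frac{\varepsilon^2G^2}{4C_1}.$$

At $\hat\theta_\varepsilon$, (10) is at least $\|\Delta_{\hat\theta_\varepsilon}\|^2-2\varepsilon\|Z\|\,\|\Delta_{\hat\theta_\varepsilon}\|$. By minimality, for all small $\varepsilon$,

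$$\frac{\varepsilon G^2}{8C_1\|Z\|}\le\|\Delta_{\hat\theta_\varepsilon}\|\le2\varepsilon\|Z\|.$$

The assertions about $\hat\theta_\varepsilon$ follow from those about $Q_0$. ∎

**Remark 3.3.** The exponent $\rho'=2\rho$ is optimal in case (G). Indeed, the fractional kernel of any index $\alpha'\in[\alpha,1/2)$ is admissible for the index $\alpha$. For this kernel and $m=1$, the model $\mathcal M_0$ has $Q_0(\theta)\asymp|\theta|^{(\alpha'+3/2)\rho}$, and $\alpha'+3/2$ can be arbitrarily close to $2$.

## 4 Optimal rate of estimation

Let $n=\min(n(\delta),\lceil1/\varepsilon\rceil)$, and define the filtered estimator as a measurable minimiser

$$\tilde\theta_\varepsilon\in\operatorname*{arg\,min}_{\theta\in\Theta}\big\|D_n\big(U-X^0(\theta)\big)\big\|^2.$$

Like the TFE, it requires neither stochastic integrals nor knowledge of $a$ or $\rho$.

**Theorem 4.1.** *In cases (G) and (F), under H and A2′[$\rho$], for every $p\ge1$,*

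$$\mathbb E|\tilde\theta_\varepsilon-\theta^\star|^p\le C_p\Big(\varepsilon\sqrt{\ell(\varepsilon)}+\omega(\delta)\Big)^{2p/\rho}.$$

*The constant is uniform in $\theta^\star$ if A2′[$\rho$] is uniform.*

*Proof.* Put

$$M_t=\int_0^ta(X^\varepsilon_s)\,dB_s,\qquad R=b(X^\varepsilon,\theta^\star)-g_{\theta^\star},\qquad h_\theta=\Pi_n(g_\theta-g_{\theta^\star}).$$

By (2), $\|R\|/\varepsilon$, $\|M\|$ and $A=\sup_t|a(X^\varepsilon_t)|$ have bounded moments of all orders. The stochastic Fubini theorem gives $L\star(K\star dM)=M$ (see [10, (10)]). Hence

$$D_n\big(U-X^0(\theta)\big)=D_n\mathcal E+\Pi_nR+\varepsilon W-h_\theta,$$

where $W\in V_n$ is defined by $\langle W,\varphi\rangle=-\langle M,\varphi'\rangle=\int_0^1\varphi\cdot dM$. By Lemma 2.2, $\|W\|\le Cn\|M\|\le C\|M\|/\varepsilon$.

Assumption H and Gronwall's lemma give $\|h_\theta-h_{\theta'}\|\le C|\theta-\theta'|^\nu$. So there is a set $\Theta_\varepsilon\subset\Theta$, of cardinality at most $e^{C\ell(\varepsilon)}$, such that every $h_\theta$ is within $\varepsilon^2$ of some $h_{\theta'}$ with $\theta'\in\Theta_\varepsilon$. With the convention $0/0=0$, let

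$$\Xi=\max_{\theta'\in\Theta_\varepsilon}\frac{|\langle W,h_{\theta'}\rangle|}{\|h_{\theta'}\|}.$$

Each ratio is the absolute terminal value of a continuous martingale with bracket at most $A^2$. The exponential martingale inequality gives, for $x>0$,

$$\mathbb P\big(\Xi\ge x\sqrt{\ell(\varepsilon)}\big)\le\mathbb P(A^2>x)+2e^{(C-x/2)\ell(\varepsilon)}.$$

Since $\ell(\varepsilon)\ge1$, all moments of $\Xi/\sqrt{\ell(\varepsilon)}$ are bounded.

Let $\varrho=\|h_{\tilde\theta_\varepsilon}\|$. Comparing the contrast at $\tilde\theta_\varepsilon$ and at $\theta^\star$, we get

$$\varrho^2\le2\varrho\,(Cn^\lambda\delta+\|R\|)+2\varepsilon\,\Xi\,(\varrho+\varepsilon^2)+C\varepsilon^2\|M\|.$$

Either $\varrho\le\varepsilon$, or $\varrho\le C(n^\lambda\delta+\|R\|+\varepsilon\Xi+\varepsilon\|M\|)$. By A2′[$\rho$] and Lemma 2.2,

$$|\tilde\theta_\varepsilon-\theta^\star|^{\rho/2}\le C(\varrho+e_n).$$

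Finally, (3) and the bound $e_n\le C/n$ give $n^\lambda\delta+e_n\le C(\omega(\delta)+\varepsilon)$. The theorem follows. ∎

For example, take $\mathcal M_0$ with $m=1$, $\rho=2$ and $\delta=0$. The drift is Lipschitz in $(x,\theta)$, and $\tilde\theta_\varepsilon$ has error $O(\varepsilon\sqrt{\ell(\varepsilon)})$. At $\theta^\star=0$, the error of the TFE is of exact order $\varepsilon^{2/(3+2\alpha)}$.

We now show that both terms in Theorem 4.1 are necessary. Below, $\check\theta$ ranges over all estimators based on $U$. They may depend on $\varepsilon$, $\delta$ and the model.

**Theorem 4.2.** *Let $K=K_0$ and $m\ge1$.*

1. *Let $\rho>2$ and $0<\eta<\min(\rho/2-1,\rho/(2m))$. Consider the scalar model with $a=1$, $x_0=0$, $\Theta=[0,\theta_0]$ and*
$$b(x,\theta)=1+\theta^{\rho/2}\sin(\theta^{-\eta}x),\qquad b(x,0)=1.$$
*For small $\theta_0$, it satisfies A1, S[$m$], H and uniform A2′[$\rho$], and $b\in\mathcal C^1_P\cap\mathcal C^{m,0}_P$. For $\delta=0$ and some $c>0$,*
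$$\liminf_{\varepsilon\to0}\ \inf_{\check\theta}\sup_{0<\theta<\theta_0}\mathbb P_\theta\Big(|\check\theta-\theta|\ge c\big(\varepsilon\sqrt{\ell(\varepsilon)}\big)^{2/\rho}\Big)\ge\frac12.$$
2. *Let $\rho>0$. In $\mathcal M_0$, for some $c>0$ and all $\varepsilon,\delta\in(0,1]$,*
$$\inf_{\check\theta}\ \sup_{\theta\in\Theta,\ \|\mathcal E\|\le\delta}\mathbb P_\theta\big(|\check\theta-\theta|\ge c\,\omega(\delta)^{2/\rho}\big)\ge c.$$

*Proof.* We keep the notation $v=K_0\star1$ and $Z=K_0\star dB$.

**Point 1: the assumptions.** The regularity of $b$ follows from

$$|\partial_x^ib|\le\theta^{\rho/2-i\eta}\quad(i\ge1),\qquad|\partial_\theta b|\le C\theta^{\rho/2-1-\eta}(1+|x|).$$

Fix a nondegenerate compact interval $J\subset(v(1/2),v(1))$. For small $\theta_0$, every path $X^0(\theta')$ crosses $J$ during $[1/2,1]$. By Lemma 6.1, these paths are uniformly Lipschitz on $[1/2,1]$. Put $h=b(\cdot,\theta)-b(\cdot,\theta')$. A change of variable and A1 give

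$$c\|h\|_{L^2(J)}\le\|h(X^0(\theta'))\|\le\|g_\theta-g_{\theta'}\|+C\|X^0(\theta)-X^0(\theta')\|\le C\|g_\theta-g_{\theta'}\|.$$

Let $\theta>\theta'>0$, and write $\zeta=\theta^{-\eta}\ge1$ and $\zeta'=\theta'^{-\eta}>\zeta$. Fix a nonzero smooth function $\chi_J\ge0$ supported in the interior of $J$, and set

$$\varphi=(\partial_x^2+\zeta'^2)\big(\chi_J(x)\sin\zeta x\big).$$

Then $\|\varphi\|_{L^2(J)}\le C(\zeta'^2-\zeta^2+\zeta)$. Integrating by parts,

$$\int h\varphi=\theta^{\rho/2}(\zeta'^2-\zeta^2)\int\chi_J(x)\sin^2(\zeta x)\,dx\ge c\,\theta^{\rho/2}(\zeta'^2-\zeta^2).$$

Since $\zeta'-\zeta\ge\eta(\theta-\theta')/\theta$, we obtain

$$\|h\|_{L^2(J)}\ge c\,\theta^{\rho/2}\min(1,\zeta'-\zeta)\ge c\,(\theta-\theta')^{\rho/2}.$$

This extends to $\theta'=0$ by continuity, and proves uniform A2′[$\rho$].

**Point 1: the lower bound.** Now let

$$A^2=\frac\eta{2\rho}\,\varepsilon^2\log\frac1\varepsilon,\qquad\zeta=A^{-2\eta/\rho},\qquad N=\lfloor\sqrt\zeta\rfloor.$$

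For $l\in\{1,3\}$, consider the parameters $\theta_i=\zeta_i^{-1/\eta}$, where

$$\zeta_i=l\zeta+i\sqrt\zeta,\qquad1\le i\le N.$$

For small $\varepsilon$, these two clusters lie in $(0,\theta_0)$, at mutual distance at least $(2^{-1/\eta}-3^{-1/\eta})A^{2/\rho}$. It suffices to show that the uniform mixture of the laws in each cluster is at total variation distance $o(1)$ from $\mathbb P_0$. Indeed, any test between the clusters then has average error probability at least $1/2-o(1)$.

Fix $l$ and put $h_i=b(\cdot,\theta_i)-1$, so that $|h_i|\le A$. Under $\mathbb P_0$, the observation is $X=v+\varepsilon Z$. By Girsanov's theorem and pathwise uniqueness, $X$ has the law corresponding to $\theta_i$ under the density

$$\Lambda_i=\exp\Big(\frac1\varepsilon\int_0^1h_i(X_t)\,dB_t-\frac1{2\varepsilon^2}\|h_i(X)\|^2\Big).$$

Let $\mathbb E_{ij}$ denote expectation under the analogous density for $h_i+h_j$. Then

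$$\mathbb E_0[\Lambda_i\Lambda_j]=\mathbb E_{ij}\exp\big(\varepsilon^{-2}\langle h_i(X),h_j(X)\rangle\big).$$

For $i=j$, this is at most $\varepsilon^{-\eta/(2\rho)}$. This is $o(N)$, because $N=\varepsilon^{-\eta/\rho+o(1)}$.

Let $i\ne j$. The image of Lebesgue measure on $[0,1]$ under $v$ has a bounded monotone density on $[0,v(1)]$. Hence $|\int_0^1\cos(yv(t))\,dt|\le C/|y|$, which gives

$$|\langle\sin\zeta_iv,\sin\zeta_jv\rangle|\le C\zeta^{-1/2}.$$

Under the tilted measure, $\|X-v\|\le CA+\varepsilon\|\tilde Z\|$, where $\tilde Z$ has the law of $Z$. Therefore

$$\varepsilon^{-2}|\langle h_i(X),h_j(X)\rangle|\le C\log(1/\varepsilon)\big(\zeta^{-1/2}+\zeta A+\zeta\varepsilon\|\tilde Z\|\big)\le\tau_\varepsilon(1+\|\tilde Z\|),$$

with a deterministic $\tau_\varepsilon\to0$, since $2\eta/\rho<1$. The Gaussian norm $\|Z\|$ has all exponential moments. So $\mathbb E_0[\Lambda_i\Lambda_j]\le1+o(1)$, uniformly in $i\ne j$. We conclude that

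$$\mathbb E_0\Big(\frac1N\sum_{i=1}^N\Lambda_i-1\Big)^2\to0,$$

which proves point 1.

**Point 2.** After decreasing $c$, we may assume that $\delta$ is small. Choose $\theta>0$ with $\sqrt{C_1}\,\sigma(z(\theta))=\delta$. Then $\|\Delta_\theta\|\le\delta$, and $\theta\asymp\omega(\delta)^{2/\rho}$ by (7) and (9).

With parameter $0$ and $\mathcal E=0$, the observation is $v+\varepsilon K_0\star dB$. With parameter $\theta$ and $\mathcal E=-\Delta_\theta$, it is

$$v+\varepsilon K_0\star d\tilde B,\qquad\tilde B=B+\varepsilon^{-1}\int_0^\cdot R_s\,ds,\qquad R=b(X^\varepsilon,\theta)-g_\theta.$$

The process $R$ is adapted and bounded. By Girsanov's theorem, the Kullback–Leibler divergence of the second law from the first is at most $\mathbb E\|R\|^2/(2\varepsilon^2)$. By (2), this is at most $C$. Any test between the two laws thus has maximal error probability at least $e^{-C}/4$ [18, Theorem 2.2]. This proves point 2. ∎

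**Corollary 4.3.** *Let $K=K_0$, $m\ge1$, $\rho>2$ and $p\ge1$. There is a model with $d=d_\Theta=2$, satisfying A1, S[$m$], H and uniform A2′[$\rho$], such that for small $\varepsilon$ and all $\delta\in[0,1]$,*

$$\inf_{\check\theta}\sup_{\theta,\,\|\mathcal E\|\le\delta}\big(\mathbb E_\theta|\check\theta-\theta|^p\big)^{1/p}\asymp\Big(\varepsilon\sqrt{\ell(\varepsilon)}+\omega(\delta)\Big)^{2/\rho},$$

$$\sup_{\theta,\,\|\mathcal E\|\le\delta}\big(\mathbb E_\theta|\hat\theta_\varepsilon-\theta|^p\big)^{1/p}\asymp\omega(\varepsilon+\delta)^{2/\rho}.$$

*The upper bounds hold in every model satisfying these assumptions. As $\varepsilon\to0$, the two rates have the same order if and only if $\varepsilon=O(\delta)$.*

*Proof.* The upper bounds are Theorem 4.1 and Proposition 3.1. For the lower bounds, take the product of $\mathcal M_0$ and the model of Theorem 4.2(1), with independent noises. The assumptions are preserved.

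Fix one coordinate of the parameter, and give the corresponding path no recording error. That path is then an independent randomisation, which does not change the divergences used above. So both bounds of Theorem 4.2 hold in the product, and the first formula follows.

The contrast $Q_\varepsilon$ is a sum over the two coordinates. Theorem 3.2 and Fatou's lemma therefore bound the risk of the TFE below by $c\,\omega(\varepsilon)^{2/\rho}$. It is also at least $c\,\omega(\delta)^{2/\rho}$, by the first formula. This gives the second formula.

The last assertion follows from $\varepsilon\sqrt{\ell(\varepsilon)}=o(\omega(\varepsilon))$ and from $\omega(\delta)/\omega(\varepsilon)\le(\delta/\varepsilon)^{1/4}$ for $\delta\le\varepsilon$. ∎

The lower bounds need drifts that oscillate at arbitrarily fine scales. The following proposition, proved in the Appendix, shows that analyticity excludes this.

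**Proposition 4.4.** *Assume A1 and A3, and suppose that $b$ is real analytic on a neighbourhood of $\mathbb R^d\times\Theta$. Then Theorem 2.1 and Proposition 3.1 hold with $\omega(x)=x$.*

**Remark 4.5.** Two boundary questions are not settled here. When $\alpha\le\alpha_m$ and $2<\rho\le\rho_0$, we do not determine the worst rate of the TFE on the smaller class $b\in\mathcal C^1_P$. For $\rho\le2$, we do not claim that the logarithm in Theorem 4.1 is necessary.

## 5 Numerical values of the exponents

For $\delta=0$, each rate above has the form $\varepsilon^{2x/\rho}$, up to logarithms. The table gives $x$ for the two values of $\alpha$ used in the simulations of [9].

| Estimator and assumptions | $\alpha=0.1$ | $\alpha=0.3$ |
|---|---|---|
| TFE, bound of [9, Remark 3.2] | 0.045 | 0.115 |
| TFE, any admissible kernel | 0.5 | 0.5 |
| TFE, $K=K_0$, $m=1$ (sharp) | 0.625 | 0.556 |
| TFE, $K=K_0$, $m=2$ (sharp) | 0.739 | 0.714 |
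| TFE, $K=K_0$, $m=3$ (sharp) | 0.793 | 0.784 |
| Filtered estimator, under H | 1 | 1 |

For $m=2$, the two columns lie on opposite sides of the transition. We have $\gamma=(3+4\alpha)/(4+6\alpha)$ for $\alpha\le1/4$, and $\gamma=4/(5+2\alpha)$ for $\alpha\ge1/4$. The simulations of [9] use a linear drift, which falls under Proposition 4.4. The larger variance they find at small $\alpha$ concerns the constant and not the rate.

## 6 Appendix

The regularity of $X^0$ in the variable $t^\beta$ is classical for smooth coefficients [16]. We prove the uniform version that we need.

**Lemma 6.1.** *The following bounds are uniform in $\theta\in\Theta$.*

1. *In case (G), $g_\theta\in H^1(0,1)$ and $\|g_\theta'\|\le C$.*
2. *In case (F), the functions $u\mapsto X^0_{u^{1/\beta}}(\theta)$ and $u\mapsto g_\theta(u^{1/\beta})$ are bounded in $W^{m,\infty}(0,1)$.*

*Proof.* For point 1, let $d_h(t)=|X^0_{t+h}(\theta)-X^0_t(\theta)|$ for $t\in[0,1-h]$. The equation, A1 and the boundedness of $g_\theta$ give

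$$d_h(t)\le C\int_t^{t+h}|K(s)|\,ds+C\,(|K|\star d_h)(t).$$

The first term has $L^2$ norm at most $Ch\|K\|$, and $\|K\|<\infty$ because $\alpha>0$. Choose $\tau$ such that $C\int_0^1|K(s)|e^{-\tau s}ds\le1/2$. Multiplying by $e^{-\tau t}$ and applying Young's inequality, we get $\|d_h\|_{L^2(0,1-h)}\le Ch$. Thus $X^0(\theta)$ is bounded in $H^1$. By A1, so is $g_\theta$.

For point 2, define the positive operator

$$\mathcal AG(u)=u\int_0^1K_0(1-y)G(uy^\beta)\,dy.$$

It satisfies $\mathcal A^j1(u)=u^j/\Gamma(j\beta+1)$. The function $\xi(u)=X^0_{u^{1/\beta}}(\theta)$ solves $\xi=x_0+\mathcal A\,b(\xi,\theta)$.

Suppose first that $b$ is smooth in $x$. Let $\xi_l$ be the Picard iterates starting from $x_0$, which converge uniformly to $\xi$. For $i\ge1$, differentiation under the integral gives

$$|(\mathcal AG)^{(i)}|\le C\sup|G^{(i-1)}|+\mathcal A|G^{(i)}|.$$

We show by induction on $i\le m$ that $\xi_l^{(i)}$ is bounded uniformly in $l$ and $\theta$. If this holds for all lower orders, the chain rule and S[$m$] yield

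$$|\xi_{l+1}^{(i)}|\le C+C\mathcal A|\xi_l^{(i)}|.$$

For $i=0$, the same inequality follows from the linear growth of $b$. Iterating it gives

$$|\xi_l^{(i)}|\le C\sum_{j\ge0}\frac{C^j}{\Gamma(j\beta+1)}<\infty.$$

By the chain rule, $b(\xi_l,\theta)$ is also bounded in $W^{m,\infty}$. These bounds pass to the uniform limit.

In general, we mollify $b$ in $x$. This preserves the bounds in A1 and S[$m$], and the corresponding solutions converge uniformly by Gronwall's lemma. The bounds pass to the limit again. ∎

*Proof of Proposition 4.4.* The map $(X,\theta)\mapsto X-x_0-K\star b(X,\theta)$ is analytic near each solution, as a map from $C([0,1])\times\mathbb R^{d_\Theta}$ to $C([0,1])$. Its derivative in $X$ is the identity minus a Volterra operator, so it is invertible. By the analytic implicit function theorem, $f(\vartheta)=g_\theta-g_{\theta'}$ extends to an analytic $L^2$-valued function of $\vartheta=(\theta,\theta')$ near each $\vartheta_0\in\Theta^2$.

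Suppose that there is no $C$ with $\|f\|\le C\|K\star f\|$ near $\vartheta_0$. Then $(\vartheta_0,0)$ belongs to the closure of the semianalytic set

$$S=\{(\vartheta,y):\|K\star f(\vartheta)\|^2<y\|f(\vartheta)\|^2\}.$$

The curve selection lemma [15] gives an analytic arc $(\vartheta(s),y(s))$ that starts at $(\vartheta_0,0)$ and lies in $S$ for small $s>0$. Along this arc $f$ is not identically zero, so

$$f(\vartheta(s))=s^k(\bar f+o(1))$$

for some $k\ge0$ and some $\bar f\ne0$. Divide the inequality defining $S$ by $s^{2k}$ and let $s\to0$. This gives $K\star\bar f=0$. By A3, $\bar f=0$, which is a contradiction.

By compactness of $\Theta^2$, we obtain $\|g_\theta-g_{\theta'}\|\le C\|X^0(\theta)-X^0(\theta')\|$ for all $\theta,\theta'\in\Theta$. The bound for the TFE follows from (6). ∎
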